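# From Water-Filling to Exact Integer Bit Loading in Linearly Precoded Multicarrier Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every data stream has its own subcarrier, an optimal integer bit loading is a rounding of the continuous solution. We ask what remains of this exact transform when the transmitter may mix the subcarriers linearly. We use the gap model with a common gap Γ > 1, arbitrary non-negative integer bit numbers, no peak power limit, and a linear zero-forcing (ZF) or MMSE receiver. The optimum is attained by mixing only subcarriers that carry the same constellation. The optimal loading need not be a rounding, but it differs from the continuous solution by less than two bits in every entry, and two is best possible. This gives exact algorithms for the joint margin adaptive and rate adaptive problems on N subcarriers, using O(N² log N) real operations whatever the number of bits. We also determine the worst-case power loss of unmixed transmission exactly. For ZF it is the factor (4+3√2)/8, or 0.13 dB.

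**Keywords:** Bit-loading Problem, Linear Precoding, Optimal Integer Solution, Proximity, Computational Complexity

## 1. Introduction

A multicarrier system is loaded either to minimize power at a given rate (margin adaptive, MA) or to maximize rate at a given power (rate adaptive, RA). Both integer problems have fast exact algorithms [1]. Chung and Kim [2] showed that it suffices to round up the entries of the continuous solution with the largest fractional parts, and to round down the rest. These results assume diagonal transmission, with one stream on each subcarrier.

A linear precoder can spread the streams over several subcarriers. For fixed constellations, the best one is given by majorization theory [3]. With real-valued bit numbers the diagonal structure remains optimal, and [4, 5] bound the losses that arise when the bit numbers are rounded. Combining subcarriers of equal constellation by a discrete Fourier transform (DFT) was proposed in [6] to improve a given loading. The exact joint problem with integer bits was treated for MA in [7], and RA was reduced to MA in [8]. As far as we know, the available exact methods search through the loadings. For R bits these are the partitions of R into at most N parts, whose number is not polynomially bounded. Fast recent methods such as [9] keep the diagonal structure.

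The goal of this study is an exact transform from the continuous solution to the joint optimum. Rounding first and precoding afterwards does not achieve it. Suppose that the first bits on two subcarriers cost 49 and 100 units of power, and that R = 2. The method of [2] gives the loading (2, 0) with power 147, which no precoder improves. The loading (1, 1) costs 149 without mixing, but only (7+10)²/2 = 144.5 with ZF mixing.

Section 2 states the problems. Section 3 derives the structure of the optimum, the two-bit bound and the MA algorithm. Section 4 treats RA, and Section 5 determines the loss of diagonal transmission.

## 2. Bit Loading Problems with Linear Precoding

Let $\gamma_i>0$ be the gain to noise ratio of subcarrier $i$ and let $\Gamma>1$ be the gap. Put $a_i=\Gamma/\gamma_i$ and $s_i=\sqrt{a_i}$, ordered so that $a_1\le\dots\le a_N$. Diagonal transmission of $x$ bits on subcarrier $i$ takes power $f_i(x)=a_i(2^x-1)$. We write MA and RA for the diagonal integer problems. Their continuous relaxations MA(C) and RA(C) have water-filling solutions

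$$x_i^*=\big(\log_2(W/a_i)\big)^+, \tag{1}$$

where the water level $W$ can be computed in $O(N\log N)$ time [2].

A *loading* is an integer vector $y_1\ge\dots\ge y_N\ge0$. Its $K$ positive entries are the bit numbers of $K$ uncorrelated unit-variance streams. These are sent through a complex $N\times K$ precoder $F$ with power $\operatorname{tr}(FF^H)$. Let $\varepsilon=0$ for ZF and $\varepsilon=1/\Gamma$ for MMSE, and put

$$A=\operatorname{diag}(a_i),\qquad E=(\varepsilon I+F^HA^{-1}F)^{-1}.$$

For ZF the inverse is required to exist. The SINR of stream $k$ is $\Gamma(1/E_{kk}-\varepsilon)$, and it must be at least $\Gamma(2^{y_k}-1)$. Define

$$w_\ell=2^\ell-1+\varepsilon,\qquad e_\ell=1/w_\ell,$$

with $e_0=\infty$ for ZF. Given an integer $R\ge1$ or a power limit $P>0$, the joint problems in $(y,F)$ are as follows.

**Problem (LMA):**
$$\min\ \operatorname{tr}(FF^H)\quad\text{s.t.}\quad \sum_i y_i=R,\quad E_{kk}\le e_{y_k}\ \ (k\le K).$$

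**Problem (LRA):**
$$\max\ \sum_i y_i\quad\text{s.t.}\quad \operatorname{tr}(FF^H)\le P,\quad E_{kk}\le e_{y_k}\ \ (k\le K).$$

By the singular value decomposition, these also cover a single-user MIMO channel known at both ends. Since $0\le\varepsilon<1$, we have

$$w_\ell<2^\ell,\qquad e_{\ell+1}/e_\ell<1/2,\qquad e_{\ell+1}/e_\ell\text{ increases with }\ell. \tag{2}$$

Call a set $B$ of subcarriers *admissible* if $\max_B s_i<2\min_B s_i$. Let $\bar s$ be the mean of $s_i$ over $B$, and let $V(B)=\sum_{i\in B}(s_i-\bar s)^2$. The empty set is admissible, with $V=0$.

An admissible set can carry $|B|$ streams of $\ell\ge1$ bits each by the standard DFT construction [3, 6]. Put $m_i=e_\ell s_i/\bar s$, which is less than $e_0$ by (2). Use the precoder $\operatorname{diag}\big(\sqrt{a_i(1/m_i-\varepsilon)}\big)\,U$, where $U$ is the unitary DFT matrix. Then $E=U^H\operatorname{diag}(m_i)U$ has constant diagonal $e_\ell$, and the power is

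$$C_\ell(B)=w_\ell|B|\bar s^{\,2}-\varepsilon\sum_{i\in B}a_i=\sum_{i\in B}f_i(\ell)-w_\ell V(B). \tag{3}$$

The mean of $1/m_i$ is at least $w_\ell$, so

$$C_\ell(B)\ge |B|(2^\ell-1)\min_B a_i. \tag{4}$$

A *block design* applies this construction to disjoint admissible sets. Diagonal transmission is the case of singletons.

## 3. Transform Method for LMA Problem

### 3.1 Structure of the Optimal Solution

A *group* of $y$ is a non-empty set $\{i:y_i=\ell\}$ with $\ell\ge1$, and $\ell$ is its *level*. Let $\Pi(y)$ be the value of the convex program

$$\min\sum_{i\le K}a_i\Big(\frac1{m_i}-\varepsilon\Big)\quad\text{s.t.}\quad 0<m_i\le e_0,\quad \sigma_k:=\sum_{i\le k}(e_{y_i}-m_i)\ge0\ \ (k\le K). \tag{5}$$

The first lemma is the known majorization bound [3, 7].

**Lemma 1:** Every precoder that is feasible for $y$ uses power at least $\Pi(y)$.

**Proof:** Let $m_1\le\dots\le m_K$ be the eigenvalues of $E$. The sum of the $k$ smallest is at most the sum of any $k$ diagonal entries [10], so $m$ is feasible in (5). The matrix $Y=A^{-1/2}FF^HA^{-1/2}$ has the eigenvalues $1/m_i-\varepsilon$ and $N-K$ zeros. The power is $\operatorname{tr}(AY)$, which is at least the sum of the products of the oppositely ordered eigenvalues of $A$ and $Y$ [10]. □

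Let $m$ solve (5), and let $t_i^2$ be the sum of the Lagrange multipliers of the constraints $\sigma_k\ge0$ with $k\ge i$. Put $\sigma_0=0$ and $t_{K+1}=0$. If $i\le K$ were the first index with $t_i=0$, the KKT conditions would force $\sigma_{i-1}=0$ and $m_i=e_0$, which is infeasible. Hence

$$t_1\ge\dots\ge t_K>0,\qquad m_i=\min(s_i/t_i,\ e_0),\qquad \sigma_k>0\Rightarrow t_k=t_{k+1}. \tag{6}$$

In particular, $m$ is non-decreasing and $\sigma_K=0$.

Moreover, $t$ is constant on each group. Indeed, if $t_k>t_{k+1}$ inside a group of level $\ell$, then $\sigma_k=0$, so $m_k\ge e_\ell\ge m_{k+1}$. But then $m_{k+1}=s_{k+1}/t_{k+1}>s_k/t_k\ge m_k$, a contradiction.

To write the dual of (5), define

$$g(s,t)=\inf_{0<m\le e_0}\{s^2(1/m-\varepsilon)+t^2m\}=2\int_0^t\min(s,\,ue_0)\,du. \tag{7}$$

For every non-increasing $t\ge0$,

$$\Pi(y)\ge\sum_{i\le K}\big[g(s_i,t_i)-t_i^2e_{y_i}\big], \tag{8}$$

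with equality for the multipliers in (6).

**Lemma 2:** If $y$ minimizes $\Pi$ among loadings of $R$ bits, then every group of $y$ is admissible.

**Proof:** Suppose that a group $\{p,\dots,q\}$ of level $\ell$ has $s_q\ge2s_p$. Move one bit from $q$ to $p$. This gives a loading $y'$, with optimal data $m',\sigma',t'$. If $\ell=1$, stream $q$ disappears and $t'_q=0$.

If $q>p+1$, let $T$ be the common value of $t'$ on the group $\{p+1,\dots,q-1\}$. Otherwise let $T$ be the point of $[t'_q,t'_p]$ nearest to $w_\ell s_p$. Put $v=T/w_\ell>0$. We claim that

$$v<s_p\Rightarrow t'_p=T,\qquad v>s_q\Rightarrow t'_q=T. \tag{9}$$

For $q=p+1$ this follows from the choice of $T$. For $q>p+1$, the inequality $v<s_p$ makes $m'_i>e_\ell$ for all $p<i<q$, so $\sigma'_p>0$. Similarly, $v>s_q$ makes $\sigma'_{q-1}>0$. Now (6) gives (9).

Apply (8) to $y$, using $t'$ with its entries $p$ and $q$ replaced by $T$. This gives $\Pi(y')-\Pi(y)\le\Phi(s_p)+\Psi(s_q)$, where

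$$\Phi(s)=[g(s,t'_p)-(t'_p)^2e_{\ell+1}]-[g(s,T)-T^2e_\ell],$$
$$\Psi(s)=[g(s,t'_q)-(t'_q)^2e_{\ell-1}]-[g(s,T)-T^2e_\ell].$$

The first bracket of $\Psi$ is zero when $\ell=1$. By (7), $\Phi$ is non-decreasing, and it is constant if $t'_p=T$. Likewise $\Psi$ is non-increasing, and it is constant if $t'_q=T$.

Choose $z=v/2$ if $v<s_p$, choose $z=v$ if $v>s_q$, and otherwise choose $z=\max(s_p,v/2)$. In every case $v/2\le z\le v$, and (9) gives

$$\Phi(s_p)+\Psi(s_q)\le\Phi(z)+\Psi(2z).$$

The definition of $g$ yields $g(s,t)-t^2e_j\le(w_j-\varepsilon)s^2$ and $g(s,T)\ge2sT-\varepsilon s^2$. Using also $w_\ell<2^\ell$, we obtain

$$\begin{aligned}\Phi(z)+\Psi(2z)&\le 2^\ell z^2+w_\ell(z-v)^2-2^{\ell-1}(2z)^2+w_\ell(2z-v)^2\\&<w_\ell\big[(z-v)^2+(2z-v)^2-z^2\big]\\&=2w_\ell(2z-v)(z-v)\le0.\end{aligned}$$

Thus $\Pi(y')<\Pi(y)$, a contradiction. □

The next lemma excludes any benefit from mixing different constellations.

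**Lemma 3:** If $y$ minimizes $\Pi$ among loadings of $R$ bits, then the solution of (5) has $\sigma_k=0$ at the last index $k$ of every group.

**Proof:** Suppose not, and let $h$ be the first group end at which the slack attains its maximum over group ends. There are adjacent groups $B=\{p,\dots,h\}$ and $B'=\{h+1,\dots,q\}$, of levels $\beta>\alpha\ge1$, with $\sigma_{p-1}<\sigma_h$ and $\sigma_q\le\sigma_h$. Since $m$ is non-decreasing, $m_p<e_\beta$ and $m_q\ge e_\alpha$.

The slack is concave on $[p-1,h]$ and on $[h,q]$, so it is positive on $[p,q-1]$. Hence $t$ is constant on $B\cup B'$, and we scale the $a_i$ to make this constant 1. For $i\in B\cup B'$ with $m_i<e_0$, we then have $s_i=m_i$. Replacing such an $m_i$ by $\tilde m_i$ changes the objective by

$$(m_i-\tilde m_i)\cdot\frac{m_i}{\tilde m_i}.$$

We call $m_i/\tilde m_i$ the *unit price* of the change.

Move one bit from $q$ to $p$ to obtain $y'$. Put $d=e_\beta-e_{\beta+1}$ and $D=e_{\alpha-1}-e_\alpha$, so that $d<e_\beta<D$. With $m$ unchanged, the slacks fall by $d$ on $[p,q-1]$ and rise by $D-d$ from $q$ on. If $\alpha=1$, we keep the variable $m_q$ for now and delete it at the end, which cannot raise the objective. Note that

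$$m_{j+1}=e_0\ \Rightarrow\ \sigma_j\ge e_0-e_\alpha\ge D\qquad(p\le j<q). \tag{10}$$

Let $\sigma=\min_{p\le j<q}\sigma_j$, attained at $k$. If $\sigma\ge d$, then $m$ stays feasible. By (10), all new slacks are positive from the last $j\le q$ with $m_j<e_0$ onward. Raising this $m_j$ slightly gives $\Pi(y')<\Pi(y)$. We may therefore assume $\sigma<d$, and we modify $m$ in two steps.

*Step 1.* Lower $m_p,\dots,m_k$ so that the total decrease through index $j$ is $(d-\min_{p\le i\le j}\sigma_i)^+$. This restores the constraints up to $k$, with total decrease $d-\sigma$.

- If $m_p$ is lowered, its new value is $e_{\beta+1}+\sigma_{p-1}$. Its unit price is less than $e_\beta/e_{\beta+1}$.
- If $m_j$ is lowered for some $j>p$, then $\sigma_j<d$, so $m_j\le m_{j+1}<e_0$ by (10). The decrease is at most $d$ and at most $\sigma_{j-1}-\sigma_j=m_j-e_{y_j}$. The new value is thus at least $e_\beta>d$, and the unit price is less than $2<e_\beta/e_{\beta+1}$.

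The cost of Step 1 is therefore strictly less than

$$(d-\sigma)\,e_\beta/e_{\beta+1}\le2^\beta e_\beta^2-\sigma. \tag{11}$$

*Step 2.* Suppose first that $D<\infty$. Raise $m_{k+1},\dots,m_q$ so that, for $k\le j<q$, the total increase after index $j$ is $\tau_j=(D-\min_{j\le i<q}\sigma_i)^+$. The total increase is $D-\sigma$. The new slack at such a $j$ is $\sigma_j-D+\tau_j\ge0$, and from $q$ on the slacks regain their original values.

- If $m_q$ is raised, its new value is $e_{\alpha-1}-\sigma_q\le e_0$. Its unit price is at least $e_\alpha/e_{\alpha-1}$.
- If $m_j$ is raised for some $j<q$, the increase is at most $\sigma_j-\sigma_{j-1}=e_{y_j}-m_j$. The new value is at most $e_{y_j}$, and the unit price is at least $m_j/e_{y_j}$.

In the second case, if $j\in B'$, Lemma 2 gives $m_j=s_j>s_q/2\ge e_\alpha/2$. If $j\in B$, the slack increases strictly on $[p,j]$, so $k=p$ and $m_j\ge m_p\ge e_\beta-\sigma>e_{\beta+1}$. By (2), every unit price in Step 2 is thus at least $e_\alpha/e_{\alpha-1}$. The saving is at least

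$$(D-\sigma)\,e_\alpha/e_{\alpha-1}\ge2^{\alpha-1}e_\alpha^2-\sigma. \tag{12}$$

If $D=\infty$, then $\varepsilon=0$ and $\alpha=1$. All constraints before $q$ hold after Step 1. Deleting $m_q$ saves $m_q\ge e_1=1$, which is again at least the right side of (12).

Finally, (2) gives $2^\beta e_\beta^2\le2^{2\alpha-\beta}e_\alpha^2\le2^{\alpha-1}e_\alpha^2$. The saving exceeds the cost, so $\Pi(y')<\Pi(y)$, a contradiction. □

**Theorem 1:** LMA has an optimal solution. The groups of any optimal loading are admissible, and the block design on these groups is optimal.

**Proof:** Let $y$ minimize $\Pi$, and take a group $B=\{p,\dots,q\}$ of level $\ell$. By Lemma 3, the mean of $m$ over $B$ is $e_\ell$. Since $t$ is constant on $B$, Lemma 2 gives $s_q/t_q<2s_p/t_p\le2e_\ell<e_0$. Thus $m_i=e_\ell s_i/\bar s$ on $B$, and the block design attains $\Pi(y)$. By Lemma 1 it is optimal, and every optimal loading minimizes $\Pi$. □

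### 3.2 Distance from the Continuous Solution

Write $V(i,k)$ for $V(\{i+1,\dots,k\})$. Adding an element $s$ to a set of size $n$ and mean $\bar s$ raises $V$ by $\frac n{n+1}(s-\bar s)^2$. Hence $V(i,k+1)-V(i,k)$ is non-increasing in $i\le k$. Summing gives the quadrangle inequality familiar from scalar quantization [11]:

$$V(i,k)+V(i',k')\le V(i,k')+V(i',k)\qquad(i\le i'\le k\le k'). \tag{13}$$

**Theorem 2:** Let $x^*$ solve MA(C). Every optimal loading $y$ of LMA satisfies

$$-2<y_i-x_i^*<2\qquad(1\le i\le N).$$

For either receiver and every $\Gamma>1$, neither constant can be improved.

**Proof:** Take the block design of Theorem 1 and a group $B=\{p,\dots,q\}$ of level $\ell$. Detaching $p$ as a singleton with one more bit costs $\Delta^+(B)$. Detaching $q$ with one less bit saves $\Delta^-(B)$. By (3),

$$\Delta^+(B)=2^\ell a_p+w_\ell[V(B)-V(B\setminus p)],$$
$$\Delta^-(B)=2^{\ell-1}a_q-w_\ell[V(B)-V(B\setminus q)].$$

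Optimality gives $\Delta^-(B)\le\Delta^+(B')$ for distinct groups, and $\Delta^-(B)\le a_i$ whenever $y_i=0$. We also have $\Delta^-(B)\le\Delta^+(B)$. This is clear for a singleton. Otherwise, (13) shows that making both moves in $B$ changes the power by at most $\Delta^+(B)-\Delta^-(B)$. Put $\mu=\max_B\Delta^-(B)$.

For $|B|\ge2$, the first bracket above equals $(\bar s-s_p)(s'-s_p)$, where $s'<2s_p$ is the mean over $B\setminus p$. The second equals $(s_q-\bar s)(s_q-s'')$, where $s''>s_q/2$ is the mean over $B\setminus q$. Since $w_\ell<2^\ell$, every group, including a singleton, satisfies

$$2^{\ell-1}s_q\bar s\le\Delta^-(B)\le\mu\le\Delta^+(B)\le2^\ell s_p\bar s. \tag{14}$$

By admissibility,

$$\mu/2<2^{y_i}a_i<4\mu\qquad\text{whenever }y_i\ge1. \tag{15}$$

We next show that the water level satisfies $\mu\le W\le2\mu$. By (14), $2\mu$ is at least $2^\ell$ times the geometric mean of $a_i$ over $B$. Hence $\sum_B\log_2(2\mu/a_i)\ge\ell|B|$, and summing over the groups gives $W\le2\mu$.

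For the other inequality, write $s_i=s_p(1+\delta_i)$ on $B$, and let $\delta$ be the mean of the numbers $\delta_i\in[0,1)$. Since $V(B)-V(B\setminus p)\le2(\bar s-s_p)^2$, we have $\mu\le2^\ell a_p(1+2\delta^2)$. Also $\mu<2^{\ell+1}a_p$ by (15). The convex function

$$\psi(u)=\Big(\log_2\frac{\mu}{a_p(1+u)^2}\Big)^+$$

therefore has $\psi(0)\le\ell+3\delta^2$ and $\psi(1)\le\ell-1$. The mean of $\psi(\delta_i)$ is at most

$$(1-\delta)(\ell+3\delta^2)+\delta(\ell-1)=\ell-\delta\,[1-3\delta(1-\delta)]\le\ell.$$

Unused subcarriers have $a_i\ge\mu$. Thus water level $\mu$ gives at most $R$ bits, and $W\ge\mu$.

Now (15) gives $|y_i-\log_2(W/a_i)|<2$, and hence $|y_i-x_i^*|<2$, whenever $y_i\ge1$. If $y_i=0$, then $a_i\ge W/2$ and $x_i^*\le1$.

*Sharpness.* Fix $z\in(1/2,2)$ with $z\ne1$. Take $N-1$ subcarriers with $a_i=1$, one special subcarrier with $a_i=z^2$, and $R=N\ell$. For large $\ell$, the special subcarrier has $x_i^*=\ell-2(1-1/N)\log_2z$. It suffices to show that the uniform loading is the only optimum when first $N$ and then $\ell$ are taken large.

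Write $y_i=\ell+j_i$. By the bound just proved, only finitely many offset vectors need be compared. Let the special subcarrier have offset $j$ and group size $n$. As $\ell\to\infty$, the power divided by $2^\ell$ tends to

$$J=\sum_i2^{j_i}a_i-2^j(1-1/n)(z-1)^2.$$

The uniform loading has $J=N-1+(2z-1)+(z-1)^2/N$.

Any other loading has $j\le-1$ if $z>1$, and $j\ge1$ if $z<1$. Put $\lambda=1$ in the first case and $\lambda=1/2$ in the second. Then $2^u\ge1+\lambda u$ for all integers $u$, and the excess at $u=j$ is at least $2^j(z-1)^2$. Applying this to the other $N-1$ subcarriers gives

$$J\ge N-1+2^jz^2-\lambda j.$$

Consider the margin $2^jz^2-\lambda j-(2z-1)$. For $z>1$, it equals $(2-z)^2/2$ at $j=-1$, equals $(2-z)(6-z)/4$ at $j=-2$, and is at least $4-2z$ for $j\le-3$. For $z<1$, it equals $(2z-1)^2/2$ at $j=1$ and increases with $j$. It therefore exceeds $(z-1)^2/N$ for large $N$, uniformly in $j$. Letting $z$ approach $2$ or $1/2$ completes the proof. □

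### 3.3 Transform Method

For each integer $\ell\ge1$, define

$$p_\ell=\#\{i:x_i^*\ge\ell+3\},\qquad q_\ell=\#\{i:x_i^*>\ell-2\},\qquad X_\ell=\sum_i(x_i^*-\ell)^+.$$

This window is one bit wider than Theorem 2 requires, so that the method also serves LRA. Call $\ell$ a *candidate* if $p_\ell<q_\ell$. Each index lies in at most five of the intervals $(p_\ell,q_\ell]$. The candidates can therefore be listed directly from $x^*$, and

$$\sum_\ell(q_\ell-p_\ell)\le5N. \tag{16}$$

Write $C_\ell(i,k)$ for $C_\ell(\{i+1,\dots,k\})$, with $C_\ell(k,k)=0$. A table entry $Z(k,r)$ records the power of a block design carrying $r$ bits on the first $k$ subcarriers. Entries that are not computed are infinite.

**[Algorithm TF(L)]**

Input: the sorted $a_i$ and the continuous solution $x^*$.

1. Set $Z(0,0)=0$.
2. Take the candidates $\ell$ in decreasing order. For each, compute
$$Z'(k,u+\ell k)=\min_i\{Z(i,u+\ell i)+C_\ell(i,k)\} \tag{17}$$
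for all integers $k,u$ with $p_\ell\le k\le q_\ell$ and $|u-X_\ell|\le3N$. The minimum is over $p_\ell\le i\le k$ with $\{i+1,\dots,k\}$ admissible. Store the minimizers and replace $Z$ by $Z'$.

Output: the final table and the stored minimizers.

We count comparisons, arithmetic, square roots, logarithms, exponentials and rounding of real numbers as unit operations.

**Theorem 3:** If $x^*$ solves MA(C), the design attaining $\min_kZ(k,R)$ is optimal for LMA. Algorithm TF(L) takes $O(N^2\log N)$ operations.

**Proof:** Every finite entry is the power of a block design. Conversely, let $y$ be an optimal loading and put $k_\ell=\#\{i:y_i\ge\ell\}$. By Theorem 2,

$$x_i^*-3<y_i<x_i^*+2. \tag{18}$$

Hence every level of $y$ is a candidate, and $p_\ell\le k_{\ell+1}\le k_\ell\le q_\ell$. Also $u=\sum_i(y_i-\ell)^+$ is within $3N$ of $X_\ell$. By Theorem 1, the transitions $i=k_{\ell+1}$, $k=k_\ell$ are allowed in (17), and they give the optimal power.

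For the running time, prefix sums of $s_i$ and $a_i$ give each $C_\ell(i,k)$ in constant time. Fix $\ell$ and $u$. Then (17) asks for the row minima of a matrix with rows $k$ and columns $i$, in which the allowed columns of each row form an interval.

Build a balanced binary tree on the columns, and assign each row to the $O(\log N)$ nodes that partition its interval. Each node then has a full rectangular submatrix. Discard its columns with infinite $Z$. By (3), each remaining entry is a row term plus a column term minus $w_\ell V(i,k)$. By (13), the submatrix is Monge once its columns are reversed.

All row minima of a Monge matrix can be found in time linear in its number of rows plus columns [12]. Thus one pair $(\ell,u)$ takes $O((q_\ell-p_\ell)\log N)$ operations. There are $O(N)$ values of $u$ for each $\ell$, and (16) gives the total. □

## 4. Transform Method for LRA Problem

As in [8], we use the fact that the optimal rate of LRA is the largest $R$ for which LMA needs power at most $P$. One run of TF(L) finds this rate.

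**Theorem 4:** Run TF(L) with the solution $x^*$ of RA(C). Among the final entries with $Z(k,r)\le P$, one with the largest $r$ gives an optimal solution of LRA. The method takes $O(N^2\log N)$ operations.

**Proof:** Let $R^\circ$ be the optimal rate. Rounding $x^*$ down is feasible, so

$$R^\circ\ge\sum_i\lfloor x_i^*\rfloor\ge\sum_i(x_i^*-1)^+.$$

If $R^\circ=0$, then all $x_i^*<1$, and $y=0$ satisfies (18). Otherwise, take an optimal block design of LMA with $R^\circ$ bits. Its power is at most $P$.

In a group of level $\ell$, define $x_i\ge0$ by $m_i=1/(2^{x_i}-1+\varepsilon)$. Subcarrier $i$ then uses power $f_i(x_i)$. Since $m_i$ is a convex decreasing function of $x_i$ and has mean $e_\ell$, the mean of $x_i$ is at least $\ell$. With zeros on the unused subcarriers, these $x_i$ are feasible for RA(C). Hence $R^\circ\le\sum_ix_i^*$.

By (1), the two bounds on $R^\circ$ place the water level of MA(C) with $R^\circ$ bits in $[W/2,W]$, where $W$ is the level of RA(C). Theorem 2 now gives (18). The proof of Theorem 3 shows that the final table contains an entry with $R^\circ$ bits and power at most $P$. All finite entries are achievable, so no entry within the power limit has a larger rate. □

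## 5. Loss of Diagonal Transmission

Let $P_D$ be the optimal power of MA, which the transform of [2] attains, and let $P_L$ be the optimal power of LMA. Put

$$\kappa=\frac{(1+\sqrt2)^2}{4\sqrt2}=\frac{4+3\sqrt2}{8},\qquad \rho=\frac{\kappa}{1-\varepsilon(\kappa-1)}.$$

Here $\kappa$ is the Kantorovich constant for the ratio $\sqrt2$. It arises naturally if the diagonal loading is kept and its groups are mixed. The next theorem allows every loading and every precoder.

**Theorem 5:** For every channel and every $R$, we have $P_D\le\rho P_L$. For either receiver and every $\Gamma>1$, the factor $\rho$ is best possible.

**Proof:** Scale the $a_i$ so that the $R$-th smallest of the marginal powers $a_i2^j$, $j\ge0$, equals 1. An optimal solution of MA takes the $R$ smallest marginal powers, so its $i$-th entry minimizes $f_i(b)-b$. Define

$$\varphi(s)=\min_{b\in\{0,1,\dots\}}\{(2^b-1)s^2-b\}\le0.$$

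For an optimal loading $y$ of LMA, we then have $P_D=\sum_i(\varphi(s_i)+y_i)$. By Theorem 1, it suffices to prove that every group $B$ of level $\ell$ satisfies

$$\sum_{i\in B}(\varphi(s_i)+\ell)\le\rho\,C_\ell(B). \tag{19}$$

If $\min_Bs_i\ge1$, this follows from (4). Otherwise, admissibility gives $s_i<2$ on $B$.

Let $G(s)=\varphi(s)+\ell+\rho\varepsilon s^2$ and $r_k=2^{-k/2}$. Then

$$G(s)=(2^k-1+\rho\varepsilon)s^2+\ell-k\quad\text{on }[r_k,r_{k-1}],\ k\ge1,$$

and $G(s)=\rho\varepsilon s^2+\ell$ on $[1,2]$. Each piece is convex and lies below its chord. The chord on $[r_k,r_{k-1}]$ has slope

$$(1+\sqrt2)\big(2^{k/2}+(\rho\varepsilon-1)2^{-k/2}\big).$$

Since $\rho\varepsilon<1.07$, this slope increases with $k$ and exceeds the slope $3\rho\varepsilon$ of the chord on $[1,2]$. The chords therefore form a concave function on $(0,2]$. It follows that $G$ lies below the line extending the chord with $k=\ell$. Averaging over $B$ gives

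$$\begin{aligned}\frac1{|B|}\sum_{i\in B}G(s_i)&\le(2^\ell-1+\rho\varepsilon)\big[(r_\ell+r_{\ell-1})\bar s-r_\ell r_{\ell-1}\big]\\&\le(2^\ell-1+\rho\varepsilon)\,\kappa\,\bar s^{\,2}\\&\le\rho\,w_\ell\,\bar s^{\,2}.\end{aligned}$$

The second step is the AM–GM inequality with $\kappa=(r_\ell+r_{\ell-1})^2/(4r_\ell r_{\ell-1})$. The last uses $\rho-\kappa=\rho\varepsilon(\kappa-1)$. By (3), this proves (19).

For sharpness, take $R=N$ and $a_i\in\{1,2\}$, with the share of the value 2 tending to $\sqrt2-1$. One bit per subcarrier is optimal for MA, so $P_D/N\to\sqrt2$. All subcarriers together form an admissible set with $\bar s^{\,2}\to\sqrt2/\kappa$. By (3), mixing them takes power per subcarrier tending to $(1+\varepsilon)\sqrt2/\kappa-\varepsilon\sqrt2=\sqrt2/\rho$. □

**Remark:** The worst-case loss is about 0.130 dB for ZF. For MMSE, it decreases from about 0.264 dB to 0.130 dB as $\Gamma$ ranges over $(1,\infty)$.

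## 6. Conclusion

In the gap model with linear ZF or MMSE reception, the continuous solution still leads to the exact integer optimum when subcarriers may be mixed. One DFT per constellation attains that optimum. The minimum-power loading is less than two bits from water-filling in every entry, and both joint problems take $O(N^2\log N)$ operations. The diagonal transform of [2] is within the sharp power factor $\rho$ of the best linear transceiver. The proofs move single bits freely between streams, so they do not cover restricted constellation sets or peak power limits. Those cases, and decision feedback receivers, are left for further study.
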